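# The Metric Learned by Gradient Descent Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric $M=L^TL$ is often learned by running gradient descent (GD) on $L$ with a loss that is convex in $M$. When many metrics fit the data, generalization depends on which one GD selects. We prove that predicting this choice, even to constant accuracy, is PSPACE-hard in the worst case. The hard instances consist of triplets whose entries are fractions with polynomially bounded numerators and denominators, and GD converges on them to zero training error.

The result holds for every learning rate up to $1/10$ in two settings. The first is the squared loss with doubly exponentially small initialization. There it also covers gradient flow, and hence the vanishing-initialization limit studied in matrix factorization. The second is a smoothed hinge loss with offsets, initialized at the identity. Consequently, no polynomial-time computable regularizer describes the implicit bias in general unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$. In the first setting it is also PSPACE-hard to distinguish a final test error of $0$ from one of at least $0.98$, given the data distribution. The training runs involved are exponentially long.

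## 1 Introduction

Writing a metric as $M=L^TL$ removes the semidefinite constraint and makes training non-convex. The learned metric then depends on the optimizer as well as the objective. The study [1] addresses this dependence by showing that the output of GD concentrates near a point determined by the data distribution, and applying uniform convergence around that point. Like other stability bounds for non-convex problems [2], its guarantee deteriorates exponentially with training time. Its authors propose to sharpen it by taking the convergence behavior of GD into account.

Such a theory needs to say where GD goes when it is run to convergence. For the parametrization $L^TL$, this is the implicit bias problem of matrix factorization [3]. Particular answers, such as minimum nuclear norm, have been refuted, but a better regularizer might still exist. We show that, under standard complexity assumptions, no efficiently computable one does. Our contributions are as follows.

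1. For the squared loss and sufficiently small initialization, approximating two entries of the learned metric is PSPACE-hard (Theorem 1).

2. Unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$, minimizing a polynomial-time computable function cannot always approximate the learned metric. The function may be non-convex and may depend on the data (Corollary 1).

3. In the same setting, it is PSPACE-hard to decide from an explicit realizable distribution whether GD generalizes at convergence (Theorem 2).

4. With the smooth loss of [1] applied to triplet scores with offsets, the first two results hold from the identity initialization used in [1] (Theorem 3).

These are worst-case results about the triplet model, rather than the prototype classifier of [1]. They do not concern runs of polynomial length or bounds computed from the trained model.

### 1.1 Related work

**Implicit bias of factorized models.** Gunasekar et al. [3] conjectured that gradient flow from $\alpha I$, as $\alpha\to0$, selects the interpolant of minimum nuclear norm, and proved this for commuting measurements. Low-rank recovery holds under restricted isometry [4]. Norm-based explanations fail in general [5, 6]. Li, Luo and Lyu [6] describe the flow, under assumptions, as greedy rank-by-rank learning. We use their observation that its first phase is essentially rank one. Obstructions to implicit regularizers are also known for ReLU neurons [7] and stochastic convex optimization [8]. Our obstruction is computational, so it also applies to regularizers that read the whole training set.

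**Convergence of GD.** For wide homogeneous models with convex loss, a convergent flow with full initial support reaches a global minimum [9]. Lemma A.1 is a version of that argument. Slow convergence is known for general non-convex functions [10] and for overparameterized matrix sensing [11]. Our timer in Section 4 follows the idea in [10] of passing saddles with growing escape times. Slow convergence alone does not make the limit hard to compute.

**Computational power of optimizers.** Predicting the outcome is PSPACE-hard for local search [12] and for the simplex method [13]. The complexity of GD on objectives specified by circuits is studied in [14, 15]. Continuous-time Hopfield networks can simulate polynomial space using a built-in clock [16]. The closest result in learning is [17], which proves PSPACE-hardness for *online* GD on soft-margin SVMs by exploiting the order of the examples. Our algorithm is full-batch, converges to a global minimum, and uses a loss that is convex in $M$.

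We borrow three ideas: the two-phase iteration of maps by differential equations [18], the exponentially long valley of Nesterov's Chebyshev–Rosenbrock function [19], and the reduction of multiplication to inversion [20].

## 2 Preliminaries

### 2.1 Notation

Coordinates of $\mathbb R^d$ are numbered from $0$, with basis vectors $e_j$, and $u_{[j]}$ is the $j$th entry of $u$. The matrix $L$ has $d$ columns and any number of rows. Unmarked norms are Euclidean or operator norms.

A triplet of instances $(o,o^+,o^-)$ has *score*
$$\|L(o-o^-)\|^2-\|L(o-o^+)\|^2=p^TMq,\qquad p=2o-o^+-o^-,\quad q=o^+-o^-.$$
Every pair $(p,q)$ arises from a triplet, so we write an example as $z=(p,q,y)$ with $y\in\mathbb R$. Its *residual* is $p^TMq-y$. The training error on $z^n=(z_1,\dots,z_n)$ and the GD update are
$$R_n(L)=\frac1n\sum_{i=1}^n\ell(p_i^TMq_i-y_i),\qquad L_{t+1}=L_t-\eta\nabla R_n(L_t).$$
Gradient flow is $\dot L=-\nabla R_n(L)$. Limits are denoted by $\hat L$ and $\hat M$. Section 3 uses $\ell(r)=r^2/2$. The *test error* of $M$ is $\mathbb P[\operatorname{sign}(p^TMq)\ne\operatorname{sign}y]$, with $\operatorname{sign}0=0$.

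### 2.2 Definitions

Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space. Storing the head state in the scanned cell turns it into a cellular automaton. It has an alphabet $\Sigma\subset\{-s,\dots,s\}$ and a rule
$$\xi_i^{(j+1)}=\Phi(\xi_{i-1}^{(j)},\xi_i^{(j)},\xi_{i+1}^{(j)}),$$
with cyclic indices. We arrange that the first cell initially holds $1$. We also arrange that the machine halts at a fixed point whose first cell holds $1$ on acceptance and $-1$ on rejection.

**Definition 1.** An *instance* is an initial configuration $\xi\in\Sigma^N$ of this machine with enough blank cells. Its *answer* $\operatorname{ans}(\xi)\in\{\pm1\}$ is the final content of the first cell.

The fixed point is reached within $|\Sigma|^N$ steps, and computing the answer is PSPACE-hard. By padding, we always assume that $N$ is sufficiently large. The letter $C$ denotes constants depending only on the automaton, and $K$ denotes quantities bounded by $N^{O(1)}$. Both may change from line to line.

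**Definition 2.** An initialization is *$\alpha_0$-small* if $0<\|L_0\|_F\le\alpha_0$ and $\|L_0\|_F\le d\,\|L_0e_0\|$.

In particular, $\alpha I$ is $\alpha_0$-small whenever $0<\alpha\le\alpha_0/\sqrt d$.

## 3 Hardness under the squared loss

### 3.1 The learned metric and its test error

**Theorem 1.** An instance $\xi$ of length $N$ can be mapped in polynomial time to a training set with the following properties.

(a) We have $n,d=O(N)$ and $\|p_i\|,\|q_i\|,|y_i|\le1$. All entries are fractions with numerators and denominators of magnitude $N^{O(1)}$.

(b) There is $\alpha_0=\exp(-2^{\Theta(N)})$ such that, for every $\alpha_0$-small initialization and every $\eta\in(0,1/10]$, GD converges and
$$R_n(\hat L)=0,\qquad |\hat M_{00}+\hat M_{01}-\operatorname{ans}(\xi)|\le\tfrac13. \tag{1}$$
The same holds for gradient flow.

The quantity $\hat M_{00}+\hat M_{01}$ is the score of one test triplet. Both scores $1$ and $-1$ are attained by rank-one matrices that fit the training set (Section 3.4). Thus neither the data nor a preference for low rank decides between them.

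**Corollary 1.** Let $\Omega(z^n,M)$ be a rational-valued function computable in polynomial time. Minimize it over the matrices whose entries have a prescribed polynomial number of bits. Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, on some training set of Theorem 1 there is a minimizer that differs by at least $1/3$, in some entry, from every limit $\hat M$ in that theorem.

The function $\Omega$ may include a data-fitting term, and its minimization may be NP-hard.

**Theorem 2.** An instance $\xi$ can be mapped in polynomial time to an explicitly listed distribution on $O(N^2)$ examples, all fitted by a single rank-one metric, with the following property. Draw $n=N^2$ i.i.d. examples and train as in Theorem 1(b). With probability $1-e^{-\Omega(N)}$:

(a) training converges to zero training error, and some iterate has test error at most $0.01$;

(b) the test error of $\hat M$ is $0$ if $\operatorname{ans}(\xi)=1$, and at least $0.98$ otherwise.

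Hence no randomized polynomial-time procedure estimates the final test error within $0.4$ from the sample and the distribution, unless $\mathrm{PSPACE}=\mathrm{BPP}$. By (a), it is equally hard to decide whether early stopping is needed.

The rest of this section gives the construction. All proofs are in Appendix B.

### 3.2 A clocked gradient system

We store configurations in two registers $x=(a,b)\in\mathbb R^{2N}$. Let $\mathcal X=[-s-1,s+1]^{2N}$.

Choose a smooth $\tilde\Phi:\mathbb R^3\to\mathbb R$ that is constant within sup-distance $1/3$ of each point of $\Sigma^3$, with the value of $\Phi$ at that point. Choose a smooth $\operatorname{rd}:\mathbb R\to\mathbb R$ that equals each symbol of $\Sigma$ within distance $1/3$ of it. Finally, choose a smooth $\lambda\ge0$ that vanishes on $(-\infty,1/2]$ and satisfies $\int_0^3\lambda(\sin\tau)\,d\tau\ge\ln(20(2s+1))$. Put
$$\Psi^0(x,c)=\frac12\sum_{i=1}^N\Big[\lambda(c)\big(b_i-\tilde\Phi(a_{i-1},a_i,a_{i+1})\big)^2+\lambda(-c)\big(a_i-\operatorname{rd}(b_i)\big)^2\Big].$$
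As $c=\sin\theta$ oscillates, descent on $\Psi^0$ alternately writes the next configuration into $b$ and copies it to $a$.

Every summand is the same smooth function of five variables. By the Weierstrass theorem in $C^1$, we can replace it by a fixed rational polynomial so that the resulting sum $\Psi$ satisfies
$$\|\nabla_x\Psi-\nabla_x\Psi^0\|_\infty\le10^{-3}\quad\text{on }\mathcal X\times[-2,2].$$
Subtract a constant so that $\Psi((\xi,\xi),0)=0$. On this set, $|\Psi|,|\partial_c\Psi|\le CN$ and $\|\nabla_x\Psi\|_\infty\le C$.

**Definition 3.** A *$\delta$-run* is a continuous, piecewise $C^1$ path $(x,\theta)$ in $\mathcal X\times\mathbb R$ that starts within sup-distance $\delta$ of $((\xi,\xi),0)$ and has the following property. For some function $\nu\ge0$ and every time interval $I$,
$$\int_I\Big(\|\dot x+\nu\nabla_x\Psi(x,\sin\theta)\|_\infty+|\dot\theta-\nu|\Big)\le\delta\Big(1+\int_I\nu\Big). \tag{2}$$

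**Lemma 1.** There is a constant $\delta>0$ such that every $\delta$-run satisfies $\|x\|_\infty\le s+1/4$ and $\theta\ge-1$. Once $\theta$ has reached $2\pi|\Sigma|^N$, it also satisfies $|a_1-\operatorname{ans}(\xi)|\le1/4$ at all later times.

### 3.3 The gear train

The clock $\theta$ must make exponentially many turns while the loss decreases. We drive it through a train of gears. Let $k=\Theta(N)$ be the least integer with $2^{k-3}\ge7|\Sigma|^N$. Introduce *wheels* $\zeta_0,\dots,\zeta_k\in\mathbb C$ and the equations
$$\begin{aligned}
|\zeta_j|^2&=1 &&(0\le j\le k),\\
\operatorname{Im}(\zeta_0\bar\zeta_1)&=N^{-2}\,\Psi(x,\operatorname{Im}\zeta_0),\\
\operatorname{Im}(\zeta_j\bar\zeta_{j+1}^{\,2})&=0 &&(1\le j<k).
\end{aligned} \tag{3}$$
For any $x\in\mathcal X$ and $\theta\in\mathbb R$, they are solved by
$$\zeta_0=e^{i\theta},\qquad \zeta_j=e^{i2^{1-j}\vartheta}\ \ (j\ge1),\qquad \vartheta=\theta-\arcsin\big(N^{-2}\Psi(x,\sin\theta)\big). \tag{4}$$
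We add one equation that is initially violated, the *driver* $\operatorname{Im}\zeta_k=1/2$. Reducing its residual increases $\vartheta$, which advances the clock and moves $x$ down the gradient of $\Psi$.

### 3.4 The training set

The *primary variables* are the register entries and the real and imaginary parts of the wheels. Their initial values are $x=(\xi,\xi)$ and $\zeta_j=1$.

**Reduction to products.** Suppose that an affine expression $A$ satisfies $|A|\le c-1$ for an integer $c$. Three *auxiliary variables* with the *gate equations*
$$v_1(c+A)=1,\qquad v_2(c-A)=1,\qquad v_3(v_1+v_2)=1$$
give $A^2=c^2-2cv_3$. Products follow by polarization. Apply this to each equation of (3), using separate auxiliary variables for each equation and for each summand of $\Psi$. Every equation of (3) becomes an affine *check equation*.

There are $O(N)$ auxiliary variables. Each is one of finitely many fixed functions of $O(1)$ primary variables, with bounded derivatives and with denominators bounded away from zero. This also determines their initial values.

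**Coordinates.** Let $u$ have an *anchor* coordinate $0$ and one coordinate for each variable. Represent a variable $v$ with initial value $v^\circ$ by the linear form
$$v(u)=v^\circ u_{[0]}+u_{[v]}/c_v.$$
Here $c_v=1$ for registers, $c_v=N$ for wheels and $c_v=N^{-4}$ for auxiliary variables. Give $a_1$ coordinate $1$, so that $a_1(u)=u_{[0]}+u_{[1]}$.

Multiply the constants inside affine expressions by $u_{[0]}$. Write each check equation as $u_{[0]}A=0$, and write the driver as
$$D(u):=u_{[0]}\operatorname{Im}\zeta_k(u)=1/2.$$
Add the anchor equation $u_{[0]}^2=1$. Every equation now has the form $\langle p,u\rangle\langle q,u\rangle=y$.

**Weights.** Let $w=N^{-2C_0}$ for a sufficiently large integer constant $C_0$. The *base examples* are:

- $(e_0,e_0,1)$ for the anchor;
- $(w^{1/2}p,\,w^{1/2}q,\,wy)$ for each gate and check equation;
- $(w^{3/2}p,\,w^{3/2}q,\,w^3y)$ for the driver.

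For Theorem 2 we also use *probes*. A probe has its own auxiliary variable $v$, with $v^\circ=0$, and the equation $u_{[0]}(a_1+v)=1$. It is weighted like a gate equation.

**Exact states.** Let $\bar u(x,\theta)$ have anchor $1$, registers $x$, wheels given by (4), and the resulting auxiliary values. Then $\bar u((\xi,\xi),0)=e_0$. For any $x\in\mathcal X$, choosing $\theta$ with $2^{1-k}\vartheta=\pi/6$ also satisfies the driver. Thus $\bar u\bar u^T$ is a rank-one interpolant, and its test score is $a_1$.

### 3.5 Dynamics of GD

Fix a set of at most $N^2$ probes. Let $g(u)$ be the vector of unweighted residuals of all equations except the driver, and let $g'(u)$ be its Jacobian. Let $P(u)$ be the orthogonal projection onto $\ker g'(u)$. Write $\theta_j=\arg\zeta_j$.

**Lemma 2.** There is $K_1=N^{O(1)}$ with the following property. Suppose that $u$ has registers $x\in\mathcal X$, that $\zeta_0(u)$ has argument $\theta$, and that $\|u-\bar u(x,\theta)\|\le1/K_1$. Then:

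(a) $g'(u)$ has full row rank with smallest singular value at least $1/K_1$, and $\|u-\bar u(x,\theta)\|\le K_1\|g(u)\|$.

(b) If also $|\theta_k|\le1$, then $P\nabla D=\kappa X$, where $\kappa\ge3^{-k}/K_1$ and
$$1\le\|X\|\le K_1,\qquad d\theta_0[X]=1,\qquad \|dx[X]+\nabla_x\Psi(x,\sin\theta)\|_\infty\le C/N.$$

The force along the constraints is exponentially small. Part (b) shows that its *direction* survives perturbations of inverse polynomial size, which is why polynomially bounded data suffice.

From now on, set
$$\beta=4^{-k},\qquad\alpha_0=\exp(-\beta^{-9}).$$

**Lemma 3.** Suppose that a training set of size at most $N^2$ consists of base examples and probes, and contains every base example. Then Theorem 1(b) holds for it. Throughout training, $\|L\|_F\le K$ and all residuals are at most $2$ in absolute value. At some time, $\|L-\hat ee_0^T\|_F\le Kw^2$ for a unit vector $\hat e$. The bounds $K$ do not depend on $w$.

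## 4 Hardness from the identity initialization

The smooth loss of [1] is
$$\ell(r)=\begin{cases}1-r,& r\le0,\\ (r-2)^2/4,&0<r\le2,\\ 0,&r>2.\end{cases} \tag{5}$$
With this loss, $y_i$ acts as an offset in the required margin.

**Theorem 3.** For the loss (5), an instance $\xi$ can be mapped in polynomial time to a training set of size $N^{O(1)}$ in dimension $O(N)$. Its norms and offsets are at most $10$ in magnitude, and its entries are fractions with numerators and denominators of magnitude $N^{O(1)}$. For every $\eta\in(0,1/10]$, GD started at $L_0=I$ converges and satisfies (1). Corollary 1 therefore holds in this setting too.

We add a timer that shrinks the columns used in Theorem 1 for an exponentially long time and then releases them.

Write $h(r)=\ell(2-r)$. This function vanishes for $r\le0$, equals $r^2/4$ on $[0,2]$, and has slope $1$ for $r\ge2$. Any term $h(p^TMq+c)$ is the loss of one example.

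Call the $d$ columns of Theorem 1 the *core*, and let $r_i$ be the residuals of its base examples. Set $m=19k$ and $\gamma=m^{-6}$. Add a column $l_0$ and pairs of columns $(l_j,v_j)$ for $1\le j\le m$. With $\tilde v_j=v_j+m^{-2}l_j$, put
$$A_j=\|\tilde v_j\|^2,\quad B_j=\langle\tilde v_j,v_j\rangle,\quad V_j=\|v_j\|^2,\quad A_0=m^{-30}\|l_0\|^2,\quad A_{m+1}=0.$$
The objective is
$$\begin{aligned}
F={}&\sum_{j=1}^m\big[h(B_j-1)+h(\tfrac12-B_j)+h(V_j-1)+h(1-V_j)\big]+\sum_{j=0}^mh\big(\tfrac{A_j}{5m}-1\big)&&\text{(walls)}\\
&+\gamma\sum_{j=1}^{m+1}(m+2-j)\,h(A_j-A_{j-1}+4)&&\text{(springs)}\\
&+\frac{\gamma}{8d}\sum_{i=0}^{d-1}h\big(4(3-A_m+M_{ii}/K_0)\big)&&\text{(brakes)}\\
&+2\omega\sum_i\big[h(r_i)+h(-r_i)\big].&&\text{(core)}
\end{aligned} \tag{6}$$
The polynomially bounded integers $K_0$ and $1/\omega$ are chosen in Appendix B.5. The weights are realized by repeating examples.

While $A_{j-1}\le2$, the Gram determinant of the $j$th pair decays. It must recover before $A_j$ can exceed $2$, and the walls make recovery much slower than decay. The waiting times therefore grow geometrically along the chain.

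## 5 Conclusion

GD on a factorized metric can carry out an arbitrary polynomial-space computation while converging to a global minimum of a loss that is convex in the metric. Under standard complexity assumptions, an efficiently computable description of its limit therefore needs restrictions on the data, such as commutativity or restricted isometry. Three cases remain open: data consisting only of pairs, the squared loss with identity initialization and polynomially bounded data, and stochastic GD.

## Broader Impact

This work identifies worst-case limits on predicting the outcome of training. It introduces no deployed method, and we foresee no direct societal effects.

## A Preliminaries

If $\nabla F$ is $(1/\eta)$-Lipschitz along the step $L^+=L+\eta(-\nabla F+e)$, then the descent lemma gives
$$F(L^+)\le F(L)-\tfrac\eta2\|\nabla F\|_F^2+\tfrac\eta2\|e\|_F^2. \tag{7}$$
For $F(L)=\mathcal F(L^TL)$ we write $\nabla F=LH(M)$, where $H=2\nabla\mathcal F$ is symmetric. A GD step is then $L\mapsto L(I-\eta H)$. The *duration* of a set of steps is $\eta$ times their number.

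**Lemma A.1.** Let $\mathcal F$ be convex, $C^1$ and semialgebraic. Suppose that the GD iterates are bounded and invertible, and satisfy $\eta\|H\|\le1/2$ and (7) with $e=0$. Then they converge to a global minimizer of $F$.

*Proof.* A bounded GD sequence with this sufficient decrease on a $C^1$ semialgebraic function converges to a critical point [21, Theorem 2.9]. Hence $H(M_t)\to\hat H$ and $\hat L\hat H=0$.

Suppose that $\hat H$ has a negative eigenvalue. Split row vectors into their components in the span of its negative eigenspaces and in the orthogonal complement. The matrix $I-\eta\hat H$ strictly expands the first component and does not expand the second. For all large $t$, the cone where the first component is at least as long as the second is therefore invariant, and nonzero vectors in it grow geometrically. Since $L_t$ is invertible, some combination of its rows is a nonzero vector in this cone. This contradicts boundedness.

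Thus $\hat H\succeq0$ and $\langle\hat H,\hat M\rangle=0$. These are the optimality conditions over the positive semidefinite cone. ∎

## B Proofs of theorems and lemmas

### B.1 Proof of Lemma 1

Inequality (2) gives $\theta\ge-2\delta$. Let phase $0$ start with the run, and let phase $j\ge1$ start when $\theta$ first reaches $j\pi$. Within phase $j$, let $\tau$ be the integral of $\nu$ from its start. Then
$$|\theta-j\pi-\tau|\le\delta(2+\tau).$$
For small $\delta$, this gives $\tau\le3.5$ throughout the phase, and $\tau\ge3$ at its end if it is completed. Consequently,
$$\dot x=-\nu\nabla_x\Psi^0\big(x,(-1)^j\sin\tau\big)+e,\qquad\int\|e\|_\infty\le3.5\cdot10^{-3}+C\delta\le0.01,$$
where the integral is over the phase. Note that $\lambda(-\sin\tau)=0$ on $[0,3.5]$.

Suppose that phase $2j$ starts with $a$ within $0.1$ of $\xi^{(j)}$ and $b$ within $0.11$ of some configuration, in sup norm. While $a$ is within $1/3$ of $\xi^{(j)}$, the function $\tilde\Phi$ is locally constant, so
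$$\dot a=e_a,\qquad\dot b=-\nu\lambda(\sin\tau)\,(b-\xi^{(j+1)})+e_b.$$
Thus $a$ stays within $0.11$ of $\xi^{(j)}$. By variation of constants, $b$ stays within $0.01$ of a convex combination of its starting value and $\xi^{(j+1)}$. By the choice of $\lambda$, it ends the phase within $0.06$ of $\xi^{(j+1)}$.

The same argument applies to phase $2j+1$, with the registers exchanged and $\operatorname{rd}$ in place of $\tilde\Phi$. It restores the hypothesis with $j+1$ in place of $j$. Hence $\|x\|_\infty\le s+0.12$ at all times. Once $\xi^{(j)}$ is the fixed point, $a$ stays within $0.12$ of it. ∎

### B.2 Proof of Lemma 2

A dot denotes the variation along a vector $\dot u$. Write $\dot\zeta_j=(\dot\varrho_j+i\dot\theta_j)\zeta_j$.

**(a)** Consider $\Gamma(u)=(g(u),x(u),\theta_0(u))$, using a local branch of $\theta_0$. It has as many components as variables: there is one equation for the anchor and for each auxiliary variable, and there are $2k+1$ check equations.

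At an exact state, suppose that $\|\Gamma'\dot u\|\le1$. Then $\dot u_{[0]}$, $\dot x$ and $\dot\theta_0$ are $O(1)$. The gate and probe equations show that each auxiliary variation equals the differential of the function it computes, up to $O(1)$. The check equations then give
$$\dot\varrho_j=O(1),\qquad\dot\theta_1=O(N),\qquad\dot\theta_{j+1}=\dot\theta_j/2+O(1)\quad(j\ge1).$$
The last recursion contracts, so $\|\dot u\|\le K$. Hence $\|(\Gamma')^{-1}\|\le K$ at exact states.

The second derivatives of $\Gamma$ are at most $K$ nearby. Since $g'$ consists of rows of $\Gamma'$, the singular value bound follows. Taylor's formula applied to $\Gamma(u)-\Gamma(\bar u)=(g(u),0,0)$ gives the distance bound when $K_1$ is large enough.

**(b)** Let $\dot u\in\ker g'(u)$. The anchor equation gives $\dot u_{[0]}=0$. Take one equation of (3) and eliminate the variations of its auxiliary variables. Since these variables belong to that equation alone, we obtain a linear relation involving *only the primary variables that occur in it*.

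At an exact state, this relation is the differential of the equation. At $u$, its coefficients differ from those by at most $K\|u-\bar u\|$. For large $K_1$, the first and third lines of (3) therefore give
$$\dot\varrho_j=c_j\dot\theta_j,\quad|c_j|\le0.01,\qquad\quad\dot\theta_{j+1}=c_j'\dot\theta_j,\quad\tfrac13\le c'_j\le\tfrac23\quad(j\ge1),$$
with coefficients depending only on $u$. Also,
$$\dot D=u_{[0]}|\zeta_k|(\cos\theta_k+c_k\sin\theta_k)\,\dot\theta_k,$$
and this coefficient is at least $1/2$ when $|\theta_k|\le1$. Hence
$$P\nabla D=\kappa'P\nabla\theta_1,\qquad\kappa'\ge3^{-k}.$$

It remains to compute $P\nabla\theta_1$. At an exact state it is the Riemannian gradient of $\vartheta$ on the manifold parametrized by $\bar u$. In the coordinates $(x,N\theta)$, the induced metric is
$$I+N^2\Big(\sum_{j=1}^k4^{1-j}\Big)\nabla\vartheta\,\nabla\vartheta^T+Q,\qquad0\preceq Q\preceq CN^{-6}I.$$
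Here $Q$ comes from the $O(N^2)$ auxiliary variables, each of scale $N^{-4}$.

By the Sherman–Morrison formula, the Riemannian gradient is a positive multiple of $(I+Q)^{-1}\nabla\vartheta$. By (4),
$$N^2\nabla\vartheta=\Big(-\big(1+O(N^{-2})\big)\nabla_x\Psi,\ \ N\big(1+O(1/N)\big)\Big).$$
This vector has norm $\Theta(N)$, so the multiple is $\Theta(1)$. Normalize the Riemannian gradient to a vector $X$ with $d\theta_0[X]=1$. Then $\|X\|=\Theta(N)$ and $P\nabla\theta_1=\Theta(N^{-2})X$. Moreover, $dx[X]=-\nabla_x\Psi+O(1/N)$ in sup norm.

By (a), $P\nabla\theta_1$ is $K$-Lipschitz nearby. These estimates therefore persist at $u$ after enlarging $K_1$. ∎

### B.3 Proof of Lemma 3

Columns that belong to absent probes never change, and we omit them. Dividing $R_n$ by the frequency of the anchor gives an objective $F$. In $F$, the anchor has weight $1$ and every other distinct example has weight in $[N^{-2},N^2]$. The effective learning rate, again called $\eta$, is at most $1/10$.

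In this proof, $K$ does not depend on $w$. We choose $C_0$ so that the finitely many quantities $Kw$ below are small. For large $N$, we also have $\ln(1/w)\le N$, and $(4/3)^k$ exceeds any fixed polynomial in $K/w$.

In parts (1)–(3) we allow the perturbed update
$$L_{t+1}=L_t\big(I-\eta(H(M_t)+E_t)\big),\qquad\|E_t\|\le\beta^{14}.$$
Gradient flow sampled at a sufficiently small step has this form while it is bounded. Thus both algorithms are covered.

**(1) Collapse to rank one.** While $\|L_t\|_F\le d+2$, the matrix $H(M_t)+E_t$ is within $\epsilon=Kw^2$ of $2((M_t)_{00}-1)e_0e_0^T$. Let $\mu_t=\|L_te_0\|$. Let $\mu'_t$ be the Frobenius norm of the other columns, and put $\chi_t=\mu_t'/\mu_t$. For $\mu_t\le1$,
$$\big|\mu_{t+1}-(1+2\eta(1-\mu_t^2))\mu_t\big|\le\eta\epsilon(\mu_t+\mu'_t),\qquad\mu'_{t+1}\le\mu'_t+\eta\epsilon(\mu_t+\mu_t').$$
While $\mu_t\le1/2$ and $\chi_t\le d$, it follows that
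$$1+\eta\le\frac{\mu_{t+1}}{\mu_t}\le1+3\eta,\qquad\chi_{t+1}\le\frac{\chi_t+\eta\epsilon(1+d)}{1+\eta}. \tag{8}$$
So $\chi_t\le d$ persists. Let $t_0$ be the first step with $\mu_{t_0}>1/2$. Then $(1+\eta)^{t_0}\ge(2\alpha_0)^{-1/3}$, and (8) gives $\chi_{t_0}\le Kw^2$.

Before $t_0$, the two largest singular values of the step matrix are at most $\mu_{t+1}/\mu_t+\eta\epsilon(d+2)$ and $1+\eta\epsilon$. Their product is at most $(\mu_{t+1}/\mu_t)^{3/2}$. The second exterior power therefore satisfies
$$\|\wedge^2L_{t_0}\|_F\le\|L_0\|_F^2\,\mu_0^{-3/2}\le d^2\sqrt{\alpha_0}.$$

Let $\hat e$ be a unit vector parallel to $L_{t_0}e_0$, and decompose
$$L_t=\hat eu_t^T+W_t,\qquad u_t=L_t^T\hat e.$$
Then $\|W_{t_0}\|_F\le2d^2\sqrt{\alpha_0}$. The matrix $W_t$ is multiplied by the same step matrices as $L_t$. These have norm at most $1+3\eta$ in all regions considered below. Hence
$$\|W_t\|_F\le\beta^{14}\qquad\text{while }\eta(t-t_0)\le2\beta^{-8}. \tag{9}$$

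After $t_0$, we have $0\le1-\mu_{t+1}\le(1-\eta)(1-\mu_t)$ as long as $1-\mu_t\ge4\epsilon$. This lasts for duration $O(N)$, and $\mu'_t$ grows by at most $2\eta\epsilon$ per step. Choosing the sign of $\hat e$ suitably, we reach a step $t_1$ with
$$\|L_{t_1}-\hat ee_0^T\|_F\le Kw^2.$$

**(2) Tracking the constraints.** Put $f(u)=F(u^T)$. Since $M_t=u_tu_t^T+W_t^TW_t$, inequality (9) gives
$$u_{t+1}=u_t+\eta v_t,\qquad v_t=-\nabla f(u_t)+\varepsilon_t,\qquad\|\varepsilon_t\|\le\beta^{13}.$$
Write
$$f=\tfrac12\|r\|^2+\tfrac12\omega_Dw^6\Delta^2,\qquad\Delta=\tfrac12-D.$$
Here $r$ is the weighted version of $g$, and $\omega_D$ is the weight of the driver. Let $J=r'$ and $G=-\omega_Dw^6\Delta\nabla D$. Define
$$\rho=r+(JJ^T)^{-1}JG,\qquad\text{so that}\qquad\nabla f=J^T\rho+PG.$$

Let $T$ be the first step after $t_1$ with $\Delta\le\beta^3$. Interpolate the $u_t$ linearly, giving each step duration $\eta$. Let $x$ be the registers along this path, and let $\theta$ be the continuous argument of $\zeta_0$ starting near $0$. We prove by induction, up to step $T$, that:

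- $f(u_t)\le f(u_{t_1})\le Kw^4$ and $\eta(t-t_1)\le\beta^{-8}$;
- $\|u_t-\bar u(x,\theta)\|\le Kw$;
- $(x,\theta)$ is a $\delta$-run, with $\delta$ from Lemma 1.

These statements hold at $t_1$. Assume them up to some $t<T$. Then $\|r\|$, $\|\rho\|$ and $\|v_t\|$ are at most $Kw^2$. By Lemma 1 and this bound on the step, Lemma 2 applies on the whole next segment.

The angle $2^{1-k}\vartheta$ starts near $0$ and stays above $-0.1$. It cannot pass $0.7$ while $D<1/2$ at the iterates. So part (b) of Lemma 2 applies as well, and gives
$$-PG=\nu_tX,\qquad\nu_t\ge0,\qquad\beta\Delta\le\|PG\|\le Kw^6\Delta. \tag{10}$$

On the segment, $\|J\|\le3$, and the smallest singular value of $J$ is at least $\sigma:=w/K$. The gradient of $f$ is $10$-Lipschitz there. By (7) and (10), $f$ decreases by at least $\eta\beta^8/4$ in each step. This proves the first statement at $t+1$. Since $\|g\|\le K\|r\|/w\le Kw$, Lemma 2(a) proves the second.

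For the third statement, note that $(JJ^T)^{-1}JG$ has Lipschitz constant at most $Kw^6/w^4=Kw^2$. The Taylor remainder of $r$ is at most $2\eta^2\|v_t\|^2$. Since $JP=0$,
$$\|\rho_{t+1}\|\le\|(I-\eta JJ^T)\rho_t\|+Kw^2\eta\|v_t\|+3\eta\|\varepsilon_t\|.$$
As $\eta\|J\|^2\le1$, we have $\|(I-\eta JJ^T)\rho\|^2\le\|\rho\|^2-\eta\|J^T\rho\|^2$. Together with $\|J^T\rho\|\ge\sigma\|\rho\|$, this bounds the first term by $\|\rho_t\|-\frac{\eta\sigma}2\|J^T\rho_t\|$. Therefore
$$\|\rho_{t+1}\|\le\|\rho_t\|-\tfrac{\eta\sigma}4\|J^T\rho_t\|+Kw^2\eta\|PG\|+4\eta\|\varepsilon_t\|. \tag{11}$$
Summing over any range of consecutive steps, and using $\sum\eta\|\varepsilon_t\|\le\beta^5$, gives
$$\sum\eta\|J^T\rho_t\|\le Kw\Big(1+\sum\eta\nu_t\Big).$$

The velocity is $v_t=\nu_tX-J^T\rho_t+\varepsilon_t$. By Lemma 2(b), the integrand in (2) on step $t$ is at most
$$(C/N+Kw^2)\,\nu_t+K\big(\|J^T\rho_t\|+\|\varepsilon_t\|\big).$$
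Partial steps at the ends of an interval contribute at most $Kw^2$. Thus (2) holds with constant $C/N+Kw\le\delta$, which completes the induction.

In particular, $T$ is finite. At step $T$ we have $2^{1-k}\vartheta\ge0.49$, so $\theta\ge2^{k-3}>2\pi|\Sigma|^N$. Lemma 1 gives
$$|a_1(u_T)-\operatorname{ans}(\xi)|\le1/4. \tag{12}$$

**(3) All residuals are small at step $T$.** Let $Z_t=\Delta_t-16\|\rho_t\|/\sigma$, so that $Z_{t_1}>0$. Since $\|\nabla D\|\le2$, inequality (11) gives
$$Z_{t+1}\ge Z_t+2\eta\|J^T\rho_t\|-3\eta\|PG\|-66\eta\|\varepsilon_t\|/\sigma.$$
We have $\|J^T\rho_t\|\ge\sigma\|\rho_t\|$, and (10) gives $3\|PG\|\le\sigma^2\Delta_t/8$. Hence
$$Z_{t+1}\ge(1-\eta\sigma^2/8)Z_t-66\eta\|\varepsilon_t\|/\sigma.$$
It follows that $Z_T\ge-\beta^4$. Together with $\Delta_T\le\beta^3$, this yields $|\Delta_T|\le\beta^3$ and $\|\rho_T\|\le\beta^3$. By the definition of $\rho$ and by (9),
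$$\sqrt{2F(L_T)}\le4\beta^3.$$

**(4) Convergence.** At $u_T$, the Jacobian of all weighted residuals consists of $J$ and the row $\sqrt{\omega_D}\,w^3\nabla D^T$. Suppose that a combination of these rows, with coefficients $(c,c')$, has norm at most $1$. Projecting by $P$ gives $|c'|\le K3^k/w^3$, and then $\|c\|\le K3^k/w^4$. So the smallest singular value of this Jacobian is at least $\beta$.

The Jacobian with respect to $L$ at $\hat eu_T^T$ has the same singular values, and it is $3$-Lipschitz in $L$. On the ball of radius $\beta/6$ around that point, therefore,
$$\|\nabla F\|_F\ge\tfrac\beta2\sqrt{2F}.$$
For GD, inequality (7) now gives
$$\sqrt{2F(L_t)}-\sqrt{2F(L_{t+1})}\ge\tfrac\beta4\|L_{t+1}-L_t\|_F.$$
Gradient flow satisfies the corresponding differential inequality. The remaining path thus has length at most $16\beta^2$ and stays in the ball. It converges, and $F$ tends to $0$ geometrically.

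Finally, the anchor of $u_T$ is $1+O(Kw^2)$, so $\hat M_{00}+\hat M_{01}=a_1(u_T)+O(Kw^2)$. Together with (12), this proves (1). The bounds on the iterates and residuals hold in each of the regions used above. ∎

### B.4 Proofs of Theorem 1, Corollary 1 and Theorem 2

*Theorem 1.* Take each base example once. The coefficients and initial values in the gates come from a fixed finite set of rationals, and all scale factors are fixed powers of $N$. This gives (a) when $C_0$ is large. Lemma 3 gives (b). ∎

*Corollary 1.* A minimizer $M$ of $\Omega$ can be computed in polynomial time with an NP oracle, by binary search on the value and then on the bits of $M$. If $M_{00}+M_{01}$ always had the sign of $\operatorname{ans}(\xi)$, we would have $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. Otherwise, on some instance it differs from $\hat M_{00}+\hat M_{01}$ by at least $2/3$. One of the two entries then differs by at least $1/3$. ∎

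*Theorem 2.* With probability $0.01$, draw a uniformly random base example. Otherwise draw one of $100N^2$ probes uniformly. An exact state that has $a_1=1$ and satisfies the driver fits the whole distribution. There are $O(N)$ base examples, so the sample contains all of them with probability $1-e^{-\Omega(N)}$. On this event, Lemma 3 applies.

When $\|L-\hat ee_0^T\|_F\le Kw^2$, every probe has a positive score. This proves (a).

In the limit, all sampled examples are fitted exactly. The column of an unsampled probe $v$ still has norm at most $\alpha_0$. Its score is
$$w\big(\hat M_{00}+\hat M_{01}+N^4\hat M_{0v}\big),$$
which has the sign of $\operatorname{ans}(\xi)$. Its label is positive. Unsampled probes have total mass at least $0.99^2>0.98$, which proves (b). ∎

### B.5 Proof of Theorem 3

Each term of (6) is a multiple of the loss of an example whose norms and offset are at most $10$. Here we take $K_0$ to be a perfect square. Clear the denominators of the weights by repeating examples.

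Next add polynomially many copies of the zero-loss example $(0,0,-2)$. This makes the effective learning rate $\eta$ for $F$ smaller than any prescribed inverse polynomial. We may therefore assume (7), with $e=0$, and $\eta\|H\|\le1/2$ on the polynomially bounded region used below.

The timer stays in that region as long as $F$ does not increase. The core is bounded in parts (3) and (4). All these bounds hold by a simultaneous induction on the step.

Initially $F\le Cm^{-4}$. The walls thus ensure
$$|V_j-1|\le Cm^{-2},\qquad\tfrac12-Cm^{-2}\le B_j\le1+Cm^{-2},\qquad A_j\le6m. \tag{13}$$
By (7), the steps with $\|\nabla F\|_F>\epsilon$ have total duration at most $\epsilon^{-2}$, for every $\epsilon>0$.

**(1) One pair of columns.** The matrix $H$ is block diagonal. Let $H_j$ be its block for $(l_j,v_j)$. Let $F_A,F_B,F_V$ be the partial derivatives of (6) with respect to $A_j,B_j,V_j$. Then
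$$\tfrac12\operatorname{tr}H_j=(1+m^{-4})F_A+F_B+F_V.$$
At every step, $F_A\ge-(m+1)\gamma$ and $|\operatorname{tr}H_j|\le C$. If $A_{j-1}\le2$, the $j$th spring is in its linear range, and $F_A\ge\gamma/2$.

Call a step *calm* if $\|\nabla F\|_F\le m^{-11}$. At a calm step, the gradients with respect to $l_j$ and $v_j$ give
$$\|2F_A\tilde v_j+F_Bv_j\|\le m^{-9},\qquad\|F_B\tilde v_j+2F_Vv_j\|\le2m^{-9}.$$
Put $S=B_j/V_j\in[0.4,1.1]$. Taking inner products with $v_j$ yields
$$F_B=-2SF_A+O(m^{-9}),\qquad F_V=S^2F_A+O(m^{-9}).$$
Hence
$$\tfrac12\operatorname{tr}H_j=\big((1-S)^2+m^{-4}\big)F_A+O(m^{-9}).$$

Suppose that $F_A\ge\gamma/2$. Then $F_B<0$, so $B_j<1/2$ and $S\le0.6$. Also $\tilde v_j=Sv_j+O(m^{-3})$. At calm steps we therefore have
$$A_{j-1}\le2\quad\Longrightarrow\quad A_j\le2\ \text{ and }\ \operatorname{tr}H_j\ge\gamma/10. \tag{14}$$

Suppose instead that $F_A\le-Cm^{-9}$ for a large constant $C$. Then $F_B>0$, so $B_j>1$, and (13) gives $|1-S|\le Cm^{-2}$. For all larger values of $F_A$, the trace is at least $-Cm^{-9}$. Thus every calm step satisfies
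$$\operatorname{tr}H_j\ge-C\gamma m^{-3}. \tag{15}$$

**(2) The waiting time and the release.** Let $T_j\le\infty$ be the duration until the first calm step with $A_j>2$. The norm of $l_0$ grows by a factor of at most $1+\eta m^{-30}$ per step, so $T_0\ge m^{30}$. By (14), $T_j\ge T_{j-1}$.

Each step multiplies $A_jV_j-B_j^2$ by
$$\det(I-\eta H_j)^2\le e^{-2\eta\operatorname{tr}H_j}.$$
This quantity starts at $m^{-4}$. If $T_j$ is finite, it is at least $1/2$ at that time, by (13). Summing (14) and (15), and accounting for the steps that are not calm, gives
$$0\ge\tfrac\gamma{10}T_{j-1}-C\gamma m^{-3}T_j-Cm^{22}.$$
Hence $T_j\ge2T_{j-1}$, and $T_m\ge2^m$.

Call a step *quiet* if $\|\nabla F\|_F\le m^{-C_1}$, for a large absolute constant $C_1\ge11$. Let $T_*\ge T_m$ be the duration until the first quiet step with $A_m>2$.

If $T_*$ is finite, then (14) shows that all $A_j$ exceed $2$ at that step. By (13), every timer block then has singular values between $m^{-O(1)}$ and $m^{O(1)}$. The timer blocks of $H$ therefore have norm at most $m^{O(1)-C_1}$.

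For a fixed core with $M_{ii}\le K_0/2$, the first three lines of (6) are convex in the Gram blocks of the timer. They vanish at
$$A_j=4(m+1-j),\qquad B_j=V_j=1, \tag{16}$$
which is at distance $m^{O(1)}$. By convexity, their sum is at most $\gamma/100$ when $C_1$ is large. The core term is at most $\omega\le\gamma/100$, by part (3).

Thus $F\le\gamma/50$ from $T_*$ on, and the last spring forces $A_m\ge3.5$. The brakes then vanish as long as $M_{ii}\le K_0/2$.

**(3) The core before release.** Put $\kappa=\gamma/(dK_0)$ and $\omega=\kappa d^{-3}$. Choose $K_0$ so large that $\kappa m^{2C_1}\le d^{-3}$, and so that $K_0/2$ exceeds the squared norm bound of Lemma 3.

While $|r_i|\le2$, the core term equals $\frac\omega2\sum r_i^2$. Let $H_c$ be the matrix $H$ of $\frac12\sum r_i^2$, and let $L_c$ be the core. If $\|L_c\|\le1.1$, then $|r_i|\le2$, $\frac12\sum r_i^2\le1$ and $\|H_c\|\le3$.

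At a quiet step before $T_*$, every brake is in its linear range. The step matrix of the core is then
$$(1-\eta\kappa)I-\eta\omega H_c=(1-\eta\kappa)(I-\eta'H_c),\qquad\eta'=\frac{\eta\omega}{1-\eta\kappa}.$$
At any other step it is within $2\eta\kappa$ of $I$. Those steps have total duration at most $m^{2C_1}$. Hence, up to $T_*$,
$$\|L_c\|\le1.1\,e^{-\kappa\eta t/2}. \tag{17}$$

We also need the second condition of Definition 2. Consider the ratio $\chi$ of Appendix B.3, which starts at $\sqrt{d-1}$ and is unaffected by scalar factors. After duration $2/\kappa$, (17) gives $\|L_ce_0\|\le1/2$. From then on, (8) shows that quiet steps do not increase $\max(\chi,1)$.

Up to scalar factors, the matrices of all remaining steps differ from $I$ by amounts with sum $O(d^{-3})$. Together these steps multiply $\max(\chi,1)$ by $1+O(d^{-2})$. So $\chi\le2\sqrt d$, and $\|L_c\|_F\le d\|L_ce_0\|$.

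Since $T_*\ge2^{19k}$ and $\alpha_0=\exp(-2^{18k})$, inequality (17) shows that the core is $\alpha_0$-small at $T_*$ whenever $T_*$ is finite.

**(4) Conclusion.** The minimum of $F$ is $0$, attained by (16) together with a rank-one interpolant for the core. If $T_*$ were infinite, the iterates would be bounded, and the core would tend to zero by (17). The limit would then violate the anchor equation, contradicting Lemma A.1. So $T_*$ is finite.

From $T_*$ on, the core performs GD for the squared loss on the base examples, from an $\alpha_0$-small initialization. Indeed, Lemma 3 keeps its residuals at most $2$ in absolute value and its diagonal entries at most $K_0/2$. The core term therefore stays quadratic, and the brakes stay off.

Lemma 3 now gives the bound on $\hat M_{00}+\hat M_{01}$. All iterates are bounded, so Lemma A.1 shows that the whole matrix converges to zero training error. ∎
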